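# Homogenization of Adversarial Training in High Dimensions: Exact Dynamics of SGD under General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming stochastic gradient descent (SGD) for adversarially trained single-index models on Gaussian mixtures in dimension $d$. For $\ell_2$ attacks, Sabelli showed that functions of quadratic statistics of the iterates follow a deterministic curve with error $d^{-1/2+\varepsilon}$. We obtain this rate for every $\ell_p$ attack with $1\le p\le\infty$, for every zonoid, and for every pseudo-Lipschitz statistic. The result follows from a coupling under which the whole iterate stays within Euclidean distance $d^{-1/2+\varepsilon}$ of a stochastic differential inclusion with deterministic coefficients. The exponent $1/2$ is optimal. For an arbitrary symmetric convex perturbation set we prove the same statements with error $d^{-1/3+\varepsilon}$. The approximation remains valid at points where the attack makes the risk nondifferentiable. In particular, no stopping time is needed for logistic regression or noisy least squares.

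## 1 Introduction

Small, deliberately chosen changes to an input can reverse the prediction of an accurate model [13]. Adversarial training counters this by minimizing the worst loss over a set $\mathcal B$ of allowed perturbations [18]. For a single-index model the objective is
$$\mathcal R^{\rm adv}(x)+\frac\lambda2\|x\|^2,\qquad \mathcal R^{\rm adv}(x)=\mathbb E\Big[\max_{\Delta a\in\mathcal B}f_I(\langle x,a+\Delta a\rangle)\Big],\tag{1}$$
where $a\in\mathbb R^d$ is a sample from class $I$. If $\mathcal B$ is compact, convex and symmetric, it enters (1) only through its support function $N(x)=\max_{y\in\mathcal B}\langle x,y\rangle$.

Sabelli [21, Theorem 3.4] found the high-dimensional dynamics of SGD on (1) when $\mathcal B$ is a Euclidean ball. In that case $N(x)=\delta\|x\|$, and quadratic forms in resolvents of the covariances satisfy a closed equation. The only singularity of $N$ is the origin, and a stopping time excludes it.

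Both features are lost for the widely used $\ell_\infty$ attack. There $N(x)=\delta d^{-1/2}\|x\|_1$, which those quadratic forms do not determine. Its gradient jumps across $d$ hyperplanes, and the iterates cross them throughout training. We therefore compare trajectories directly, and use the convexity of $N$ in place of smoothness.

**Main contributions.**

- We extend the main theorem of [21] from $\ell_2$ to all $\ell_p$ balls, their linear images and all zonoids, with no loss in the rate. Every other norm is covered at rate $d^{-1/3+\varepsilon}$.
- We approximate the iterate itself in Euclidean norm (Theorem 3.1). This is new even for $\ell_2$ attacks. It gives deterministic equivalents for all pseudo-Lipschitz statistics (Theorem 3.2).
- We allow the dynamics to start at, cross or remain on the singular set of $N$ (Corollary 3.3). We also show that, away from degenerate parameters, the required regularity of the averaged coefficients holds for every loss (Proposition 2.1).
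- For $\ell_\infty$-adversarial least squares with diagonal covariance, we reduce the learning curve to scalar diffusions coupled through two deterministic functions (Corollary 4.1).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Constants $c,C>0$ do not depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $d^{-D}$ for large $d$. We write $A\prec B$ if $A\le d^{\varepsilon}B$ w.o.p. for every $\varepsilon>0$. Uniform bounds of this type are stable under maxima over polynomially many indices. A function is *pseudo-Lipschitz* if $|\varphi(x)-\varphi(y)|\le C\|x-y\|(1+\|x\|+\|y\|)^C$.

## 2 Related Work

**Adversarial training.** Exact asymptotics for adversarially trained linear models, including non-Euclidean attacks, appear in [15, 22, 23]. They describe minimizers of the empirical risk rather than the path of an algorithm. The diffusion approximation in [12] concerns vanishing step sizes. The closest work is [21], from which we take the model, the scaling and the notion of adversarial homogenized SGD.

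**High-dimensional dynamics of SGD.** Limits for finitely many summary statistics were established in [2]. Homogenized SGD and the resolvent method for anisotropic data were developed in [20, 6, 7], and extended to diagonal linear networks in [9]. Multi-pass SGD is treated by dynamical mean-field theory in [8]. Wang, Mattingly and Lu [24] derived a nonlinear Fokker–Planck equation for online regression with i.i.d. features and a separable penalty. Their proof requires the derivative of the penalty to be Lipschitz, and they examine the sign function numerically. Corollary 4.1 gives a limit of this kind with a discontinuous drift.

**Strong approximation.** Dyadic couplings go back to Komlós, Major and Tusnády [17]. Such approximations are known for SGD with small step size [16], and for general partial sums whose dimension is much smaller than the number of terms [19]. Here the two are comparable, so we exploit the conditional Gaussian structure of the gradient noise. Splitting a sample along two relevant directions follows [6]. Lemma 5.2 is a drift argument in the style of Hajek [14].

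### 2.1 Model Set-up

Fix $T,\delta>0$, $\lambda,\eta\ge0$, and finitely many class probabilities $p_i>0$.

**Assumption 1 (Data).** Given $I=i$, the sample is $a\sim\mathcal N(\mu_i,K_i)$. The label noise $\epsilon\sim\mathcal N(0,\eta^2)$ is independent of $(a,I)$. The signal $X^\star$ and the initialization $X_0$ are deterministic, and $\|K_i\|,\|\mu_i\|,\|X^\star\|,\|X_0\|\le C$.

The covariances may be singular, and no common eigenbasis is used.

**Assumption 2 (Loss).** The loss $f_i(r)=f_i(r;r^\star,\epsilon)$, with $r^\star=\langle X^\star,a\rangle$, is measurable and locally Lipschitz in $r$. Moreover $|f_i|+|\partial_rf_i|\le C(1+|r|+|r^\star|+|\epsilon|)^C$.

**Assumption 3 (Attack).** The set $\mathcal B$ is compact, convex and symmetric, and lies in the Euclidean ball of radius $\delta$.

Thus $N$ is convex and $\delta$-Lipschitz. An $\ell_p$ ball may have radius $\delta d^{1/p-1/2}$ if $p\ge2$, and radius $\delta$ if $p\le2$. We say that $\mathcal B$ is *of $\ell_p$ type* if one of the following holds:

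- **(Z)** $\mathcal B$ is a zonoid, that is, $N(x)=\int|\langle\theta,x\rangle|\,\mathfrak m(d\theta)$ for a finite measure $\mathfrak m$ on the unit sphere.
- **(S)** $N(x)=\|Ax\|_q$ for some $A\in\mathbb R^{d\times d}$ and a fixed $q\in(2,\infty]$.

For $1\le q\le2$, the function $\|Ax\|_q$ has the form (Z) [3]. This is clear for $q=1$. For $1<q\le 2$ it follows because $\|y\|_q$ is a multiple of $\mathbb E|\langle y,\Xi\rangle|$, where $\Xi$ has i.i.d. symmetric $q$-stable entries. So every linear image of an $\ell_p$ ball in $\mathbb R^d$, $1\le p\le\infty$, is of $\ell_p$ type.

Let $F_i(r,n)=\max_{|t|\le n}f_i(r+t)$. Write $F_i'=\partial_rF_i$, extended measurably and with polynomial growth to the points where the derivative does not exist. Put
$$m_i^\star=\langle\mu_i,X^\star\rangle,\qquad \alpha_i^\star=\|\sqrt{K_i}X^\star\|,\qquad e_i=\sqrt{K_i}X^\star/\alpha_i^\star,\qquad \nu_i=\sqrt{K_i}e_i,$$
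with $e_i=0$ if $\alpha_i^\star=0$. For a square-integrable random vector $V$, define
$$\vartheta_i[V]=\Big(\mathbb E\langle\mu_i,V\rangle,\ \mathbb E\langle\nu_i,V\rangle,\ \big\|\sqrt{K_i}V-e_i\,\mathbb E\langle\nu_i,V\rangle\big\|_{L^2},\ \mathbb EN(V)\Big).$$
This is a $C$-Lipschitz map from $L^2$ to $\mathcal V=\mathbb R^2\times[0,\infty)^2$. We write $\vartheta_i(x)$ for its value at a constant vector $x$. Thus $\vartheta_i(X)$ is random when $X$ is, while $\vartheta_i[X]$ is deterministic.

For $\vartheta=(m,\alpha,\rho,n)\in\mathcal V$ and $z\sim\mathcal N(0,I_3)$, set
$$g_i(\vartheta,z)=F_i'\big(m+\alpha z_1+\rho z_2,\ n;\ m_i^\star+\alpha_i^\star z_1,\ \eta z_3\big).$$
The averaged coefficients are the following functions of $\vartheta$:
$$c_i^1=\mathbb Eg_i,\qquad \rho\,c_i^3=\mathbb E[g_iz_2],\qquad c_i^2=\mathbb E[g_iz_1]-\alpha c_i^3,\qquad b_i=\mathbb E|g_i|,\qquad \mathcal I_i=\mathbb Eg_i^2.$$
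At $\rho=0$, the value of $c_i^3$ may be chosen freely.

**Assumption 4 (Regular region).** There are sets $\mathcal U_i\subset\{\vartheta\in\mathcal V:\|\vartheta\|\le C\}$ on which:

1. The functions $c_i^1,c_i^2,c_i^3,b_i,\mathcal I_i$ are $C$-Lipschitz and bounded by $C$, and $\mathcal I_i\ge c$.
2. The laws of $g_i(\vartheta,z)^2$ and $g_i(\vartheta',z)^2$ are within $2$-Wasserstein distance $C\|\vartheta-\vartheta'\|^{1/2}$.

Part 1 plays the role of the risk and Fisher matrix assumptions in [21]. The lower bound on $\mathcal I_i$ and part 2 are not assumed there. The next result, proved in Appendix B, shows that the whole assumption is automatic outside degenerate regions.

**Proposition 2.1.** *Fix $M,c>0$. Assumption 4 holds on the following subsets of $\{\|\vartheta\|\le M\}$:*

1. *the whole set, for the logistic loss $\log(1+e^{-y_ir})$ with $y_i=\pm1$;*
2. *$\{(\alpha-\alpha_i^\star)^2+\rho^2+\eta^2\ge c\}$, for the square loss $\frac12(r-r^\star-\epsilon)^2$;*
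3. *$\{\rho\ge c,\ \mathcal I_i\ge c\}$, for every convex loss satisfying Assumption 2;*
4. *$\{\rho\ge c,\ n\ge c,\ \mathcal I_i\ge c\}$, for every loss satisfying Assumption 2.*

### 2.2 Algorithmic Set-up

Fix any measurable selection $\xi(x)\in\partial N(x)\subset\mathcal B$. Given i.i.d. samples $(a_k,I_k,\epsilon_k)$, streaming SGD is
$$X_{k+1}=X_k-\frac{\gamma_k}{d}\big(g_ka_k+|g_k|\,\xi(X_k)+\lambda X_k\big),\qquad g_k=F'_{I_k}\big(\langle X_k,a_k\rangle,N(X_k)\big).\tag{2}$$
When $g_k\neq0$, this is the gradient step at the worst-case input $a_k+\operatorname{sgn}(g_k)\xi(X_k)$. For $N=\delta\|\cdot\|$ it is the algorithm of [21].

**Assumption 5 (Learning rate).** We have $\gamma_k=\varpi_k\hat\gamma_k$, where $\hat\gamma_k\in[c,C]$, $\varpi_k\in[0,1]$ and $\sum_{k\le Td}|\varpi_{k+1}-\varpi_k|\le C$.

This covers every bounded schedule that is bounded away from zero or has bounded variation, such as warm-up, step decay and cosine decay. Unlike [21], we allow jumps but restrict oscillation near zero. We write $\gamma(t)=\gamma_{\lfloor td\rfloor}$, and similarly for $\varpi$ and $\hat\gamma$.

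To compute the mean update at $x$, write $\vartheta_i(x)=(m,\alpha,\rho,n)$ and $\sqrt{K_i}x=\alpha e_i+\rho e'$. Here $e'\perp e_i$ is a unit vector, or $e'=0$ if $\rho=0$. If $\tilde v\sim\mathcal N(0,I_d)$ is independent of $z$, then
$$v=\tilde v+(z_1-\langle e_i,\tilde v\rangle)e_i+(z_2-\langle e',\tilde v\rangle)e',\qquad a=\mu_i+\sqrt{K_i}v,\qquad\epsilon=\eta z_3\tag{3}$$
is a sample from class $i$. Its weight in (2) is $g_i(\vartheta_i(x),z)$. Hence the mean of the bracket in (2) is $\mathsf v(\boldsymbol\vartheta(x),x)+\mathsf b(\boldsymbol\vartheta(x))\xi(x)$, where $\boldsymbol\vartheta=(\vartheta_i)_i$ and
$$\mathsf v(\boldsymbol\vartheta,x)=\lambda x+\sum_ip_i\big(c_i^1(\vartheta_i)\mu_i+c_i^2(\vartheta_i)\nu_i+c_i^3(\vartheta_i)K_ix\big),\qquad \mathsf b(\boldsymbol\vartheta)=\sum_ip_ib_i(\vartheta_i)\ge0.$$

## 3 Deterministic Dynamics for SGD under General Attacks

Extend the coefficients from $\mathcal U_i$ to bounded Lipschitz functions on $\mathcal V$, keeping $b_i\ge0$ and $\mathcal I_i\ge c$. Let $B_i$ be independent standard Brownian motions in $\mathbb R^d$.

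> **Mean-field dynamics.** Starting from $\bar X_0=X_0$,
> $$d\bar X_t=-\gamma(t)\big[\mathsf v(\bar{\boldsymbol\vartheta}(t),\bar X_t)+\mathsf b(\bar{\boldsymbol\vartheta}(t))\,\bar\xi_t\big]dt+\frac{\gamma(t)}{\sqrt d}\sum_i\sqrt{p_i\mathcal I_i(\bar\vartheta_i(t))K_i}\;dB_i(t),\tag{4}$$
> where $\bar\xi_t\in\partial N(\bar X_t)$ for almost every $t$, and $\bar\vartheta_i(t)=\vartheta_i[\bar X_t]$.

Lemma A.1 shows that (4) has a unique solution. Fix a margin $\omega\in(0,\frac12]$ and define the deterministic time
$$\Theta=\inf\big\{t\ge0:\operatorname{dist}(\bar\vartheta_i(t),\mathcal V\setminus\mathcal U_i)\le\omega\text{ for some }i\big\}.$$
Up to time $\Theta$, the solution does not depend on the chosen extension.

### 3.1 Adversarial Homogenized SGD

Evaluating the coefficients at the current state gives *adversarial homogenized SGD* (AdvHSGD):
$$d\mathscr X_t\in-\gamma(t)\big[\mathsf v(\boldsymbol\vartheta(\mathscr X_t),\mathscr X_t)+\mathsf b(\boldsymbol\vartheta(\mathscr X_t))\,\partial N(\mathscr X_t)\big]dt+\frac{\gamma(t)}{\sqrt d}\sum_i\sqrt{p_i\mathcal I_i(\vartheta_i(\mathscr X_t))}\,\big(\sqrt{K_i}\,dB_i+\mu_i\,dB_i^0\big).\tag{5}$$
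Here $\mathscr X_0=X_0$, and the $B_i^0$ are further independent scalar Brownian motions. For $\ell_2$ attacks, in the regular region and away from the origin, (5) has the generator of the SDE introduced in [21].

**Theorem 3.1.** *Suppose Assumptions 1–5 hold, and let $\varepsilon>0$. The processes (2), (4) and (5) can be realized on one probability space so that, with overwhelming probability,*
$$\sup_{t\le T\wedge\Theta}\Big(\|X_{\lfloor td\rfloor}-\bar X_t\|+\|\mathscr X_t-\bar X_t\|\Big)\le d^{-\chi+\varepsilon},$$
*where*

- ***(a)*** *$\chi=\frac12$ if $\mathcal B$ is of $\ell_p$ type;*
- ***(b)*** *$\chi=\frac13$ for arbitrary $\mathcal B$. In this case part 2 of Assumption 4 is not needed.*

### 3.2 General Statistics

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\varphi:\mathbb R^d\to\mathbb R$ be pseudo-Lipschitz and put $\phi(t)=\mathbb E\varphi(\bar X_t)$. Then*
$$\sup_{t\le T\wedge\Theta}\Big(|\varphi(X_{\lfloor td\rfloor})-\phi(t)|+|\varphi(\mathscr X_t)-\phi(t)|\Big)\prec d^{-\chi}.$$

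This covers $\mathcal R^{\rm adv}$, the distance to an adversarial minimizer, and pseudo-Lipschitz functions of the quadratic forms in [21]. It also covers $d^{-1}\sum_j\psi(\sqrt d\,x_j)$ for Lipschitz $\psi$, and so describes the empirical distribution of the weights. Where both results apply, $\phi$ agrees with the ODE solution of [21] up to $d^{-1/2+\varepsilon}$, since both approximate SGD.

**Corollary 3.3.** *Suppose Assumptions 1, 3 and 5 hold. For logistic regression, and for least squares with $\eta>0$, the sets $\mathcal U_i$ can be chosen so that $\Theta>T$. Theorems 3.1 and 3.2 then hold on all of $[0,T]$, including when $X_0=0$.*

The proof is in Appendix B.

**Remark 3.4 (Optimality).** No choice of $\mathcal B$ permits $\chi>\frac12$. Take least squares with $a\sim\mathcal N(0,I_d)$, $\eta>0$ and constant $\gamma$, and let $\varphi(x)=\|x-X_0\|$. By (2),
$$\sqrt d\,\varphi(X_1)=\gamma\big(|y|+N(X_0)\big)+o_{\mathbb P}(1),$$
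where $y$ is Gaussian with variance at least $\eta^2$. So no deterministic curve approximates $\varphi(X_{\lfloor td\rfloor})$ uniformly to order $o(d^{-1/2})$. Since SGD makes a jump of this size, no continuous path approximates it to that order either. We do not know whether the exponent $\frac13$ in case (b) can be improved.

## 4 $\ell_\infty$-Adversarial Linear Regression

Take $\mathcal B=\{y:\|y\|_\infty\le\delta/\sqrt d\}$, the square loss, $a\sim\mathcal N(0,K)$, $\eta>0$ and $\lambda=0$. Define
$$\varsigma_t^2=\eta^2+\mathbb E\|\sqrt K(\bar X_t-X^\star)\|^2,\qquad n_t=\frac{\delta}{\sqrt d}\,\mathbb E\|\bar X_t\|_1,\qquad \mathscr R_t=\frac{\varsigma_t^2+n_t^2}{2}+\sqrt{\tfrac2\pi}\,\varsigma_tn_t.$$

**Corollary 4.1.** *For every covariance $K$ with $\|K\|\le C$,*
$$\sup_{t\le T}|\mathcal R^{\rm adv}(X_{\lfloor td\rfloor})-\mathscr R_t|\prec d^{-1/2}.$$
*If $K$ is diagonal, the coordinates $x_j=\sqrt d\,\bar X_{t,j}$ are independent and solve*
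$$dx_j\in-\gamma(t)\Big[\Big(1+\sqrt{\tfrac2\pi}\,\frac{n_t}{\varsigma_t}\Big)K_{jj}\big(x_j-\sqrt dX_j^\star\big)+\delta\Big(n_t+\sqrt{\tfrac2\pi}\,\varsigma_t\Big)\partial|x_j|\Big]dt+\gamma(t)\sqrt{2\mathscr R_tK_{jj}}\,dB^{(j)}.$$

*Proof.* By (15) in Appendix B, we have $c^1=0$, $c^3=1+\sqrt{2/\pi}\,n/\varsigma$ and $c^2\nu=-c^3KX^\star$. Also $b=n+\sqrt{2/\pi}\,\varsigma$ and $\mathcal I(\bar\vartheta(t))=2\mathscr R_t$. Substituting into (4) gives the scalar equations. The first claim follows from $\mathcal R^{\rm adv}(x)=\frac12\mathcal I(\vartheta(x))$, Corollary 3.3 and Lemma A.1(3). ∎

Thus $\ell_\infty$-adversarial least squares behaves like a noisy lasso flow. Its learning rate, penalty and noise level are set by $\varsigma_t$ and $n_t$.

## 5 SGD and AdvHSGD Track the Mean-Field Dynamics

**Outline of the section.** Section 5.1 writes the main part of the SGD noise as Brownian motions read at random clocks, and couples it with the noise of (4). Section 5.2 shows that convexity controls the effect of the noise error through a second difference of $N$. Section 5.3 proves that this second difference is quadratic in the error on average along $\bar X$, although $N$ is not smooth. Section 5.4 completes the proof.

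We may assume $\varepsilon<\frac1{10}$. Put $t_k=k/d$, $k_*=\lfloor(T\wedge\Theta)d\rfloor$ and $\bar K=\sum_iK_i$. Set
$$\mathsf r=d^{-1/2}\ \text{ in case (a)},\qquad\quad \Lambda=d^{1/3+\varepsilon},\quad\mathsf r=\sqrt{\Lambda/d}\ \text{ in case (b)}.$$
It suffices to prove that the supremum in Theorem 3.1 is $\prec\mathsf r$. Unless stated otherwise, $k\le k_*$ and $t\le t_{k_*}$.

### 5.1 Coupling the Noise

The path $\bar{\boldsymbol\vartheta}$ is deterministic, so it is available before any coupling is chosen. Define
$$S_i(t)=d\int_0^tp_i\,\hat\gamma(s)^2\,\mathcal I_i(\bar\vartheta_i(s))\,ds,\qquad s_k^i=S_i(t_{k+1})-S_i(t_k)\in[c,C].$$
The noise in (4) equals $d^{-1}\varpi(t)\sum_i\sqrt{K_i}\,dW_i$, where $dW_i=\sqrt{S_i'}\,dB_i$. To realize $\bar X$, it is therefore enough to construct independent processes $W_i$, each distributed as a Brownian motion run at the clock $S_i$.

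**Lemma 5.1 (Dyadic coupling).** *Let $(h_k)_{k<k_*}$ be independent and nonnegative, with means $s_k\in[c,C]$ and with each moment bounded uniformly in $k$ and $d$. On an extension of the probability space there exist*

- *a standard Brownian motion $\beta$ in $\mathbb R^d$, independent of the original space, and*
- *a random walk $(W_k)$ with independent $\mathcal N(0,s_kI_d)$ increments,*

*such that, uniformly over deterministic unit vectors $\theta$,*
$$\max_k\big|\langle\theta,\beta(h_0+\dots+h_{k-1})-W_k\rangle\big|\prec1.$$

*Proof.* Pad $h$ and $s$ with ones so that the length of the index set $J_0$ is a power of two. Write $h(J)=\sum_{j\in J}h_j$. For a dyadic interval $J$ with halves $J_\pm$, put
$$\psi^h_J(k)=\sqrt{\frac{h(J_-)h(J_+)}{h(J)}}\left(\frac{h(J_-\cap[0,k))}{h(J_-)}-\frac{h(J_+\cap[0,k))}{h(J_+)}\right),\qquad \psi_\varnothing^h(k)=\frac{h([0,k))}{\sqrt{h(J_0)}}.$$
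A coefficient is set to zero if one of its denominators vanishes. These are the coefficients of $\mathbf 1_{[0,k)}$ in the Haar basis of the weighted space $\ell^2(h)$. By Parseval's identity,
$$\sum_J\psi_J^h(k)\psi_J^h(k')=h([0,k\wedge k')).$$

Take new i.i.d. vectors $Z_J\sim\mathcal N(0,I_d)$ and set $W_k^h=\sum_J\psi_J^h(k)Z_J$. Given $h$, this is a Gaussian walk with variances $h_k$. Place its values at the times $h([0,k))$, interpolate with independent Brownian bridges, and continue with an independent Brownian motion. The resulting process $\beta$ is a standard Brownian motion conditionally on the original space, so it is independent of that space. Define $W_k=W_k^s$ using the same vectors $Z_J$.

Let $L=d^{\varepsilon'}$ with $\varepsilon'>0$ arbitrary. By Rosenthal's inequality and a union bound, w.o.p. $|h(J)-s(J)|\le L\sqrt{|J|}$ for all intervals $J$. We claim that $|\psi_J^h(k)-\psi_J^s(k)|\le CL$ on this event. Fix a large constant $C_0$.

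- If $|J|\le C_0L^2$, then $|\psi_J^h|\le\sqrt{h(J)}\le CL$, and likewise for $s$.
- If $|J|>C_0L^2$, then $h(J_\pm)$ and $s(J_\pm)$ are comparable to $|J|$. As a function of the four masses $h(J_\pm)$ and $h(J_\pm\cap[0,k))$, the coefficient has gradient $O(|J|^{-1/2})$ on the segment from $s$ to $h$. Each mass moves by at most $L\sqrt{|J|}$.

The same argument applies to $\psi_\varnothing$. For a given $k$, at most one interval per scale contributes. So, given $h$, the variable $\langle\theta,W_k^h-W_k^s\rangle$ is centered Gaussian with variance at most $CL^2\log d$. ∎

**Reference clocks.** Let $I_k$ be the class labels, and let $U_k,U_k'$ be uniform on $[0,1]$, all independent. We call these the *scalar variables*. Let $Q_i(\vartheta,\cdot)$ be the quantile function of $g_i(\vartheta,z)^2/\mathcal I_i(\vartheta)$. For $\vartheta\in\mathcal U_i$, the variable $Q_i(\vartheta,U_k)$ has mean one and bounded moments of every order.

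*Case (a).* Set $\bar\tau_0^i=0$ and
$$\bar\tau_{k+1}^i-\bar\tau_k^i=\mathbf 1_{\{I_k=i\}}\,p_i^{-1}s_k^i\,Q_i(\bar\vartheta_i(t_k),U_k).$$
Apply Lemma 5.1 to each class, using independent Gaussian variables for different classes. This produces $\beta_i$ and the values $W_i(t_k)$. Complete each $W_i$ by independent bridges.

*Case (b).* Take independent Brownian motions $\beta_i$, independent of the scalar variables. Set $W_i(t)=\beta_i(S_i(t))$ and $\bar\tau_k^i=\Lambda+S_i(t_k)$.

In both cases the $W_i$ have the required joint law. The $\beta_i$ are independent of one another and of the scalar variables.

**Construction of SGD.** We define $X_k$ together with clocks $\tau_k^i$, starting from $\tau_0^i=\bar\tau_0^i$. Write
$$\Delta_k^i=\tau_k^i-\bar\tau_k^i,\qquad E_k=\max_i\|\vartheta_i(X_k)-\bar\vartheta_i(t_k)\|.$$
Let $\kappa_k=E_k$ in case (a) and $\kappa_k=d^{-1/3}$ in case (b). Suppose $E_j\le\omega$ for all $j\le k$. Put $i=I_k$ and $\vartheta=\vartheta_i(X_k)\in\mathcal U_i$, and proceed as follows.

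1. Use $U_k'$ to draw $z$ from its conditional law given $g_i(\vartheta,z)^2/\mathcal I_i(\vartheta)=Q_i(\vartheta,U_k)$. Set $g_k=g_i(\vartheta,z)$.
2. Leave the other clocks fixed, and advance clock $i$ by
$$\tau_{k+1}^i=\tau_k^i+(\hat\gamma_k\varrho_kg_k)^2,\qquad \varrho_k=\left(\frac{s_k^i\,(1-\kappa_k\operatorname{sgn}\Delta_k^i)}{p_i\hat\gamma_k^2\,\mathcal I_i(\vartheta)}\right)^{1/2}.$$
3. Put $\tilde v=-\big(\beta_i(\tau_{k+1}^i)-\beta_i(\tau_k^i)\big)/(\hat\gamma_k\varrho_kg_k)$. If $g_k=0$, use a fresh standard Gaussian vector instead. Form the sample (3) and apply (2).

From the first time that $E_k>\omega$, run SGD with fresh samples, set $\kappa_k=0$, and give $\tau^i$ the increments of $\bar\tau^i$.

Let $\mathcal F_k$ be generated by the variables used before step $k$ and the stopped paths $\beta_i(\cdot\wedge\tau_k^i)$. Write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$. Each clock increment is determined by $\mathcal F_k$ and the new scalar variables. By induction and the Markov property, the processes $\beta_i(\tau_k^i+\cdot)-\beta_i(\tau_k^i)$ are independent Brownian motions, independent of $\mathcal F_k$ and of the unused scalar variables. Hence, given $\mathcal F_k$ and $I_k$, the vectors $z$ and $\tilde v$ are independent standard Gaussians. So $(X_k)$ has exactly the law of (2).

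The factor $\varrho_k$ affects only the coupling, where it pushes $\tau^i$ towards $\bar\tau^i$. Since $s_k^i/(p_i\hat\gamma_k^2)$ is the average of $\mathcal I_i(\bar\vartheta_i(t))$ over one step, Lemma A.1(2) gives
$$|\varrho_k-1|\le C(E_k+\mathsf r).\tag{6}$$

**Lemma 5.2 (Clock tracking).** *We have $\max_{i,k}|\Delta_k^i|\prec\Gamma$, where $\Gamma=1$ in case (a) and $\Gamma=d^{1/3}$ in case (b).*

*Proof.* Fix $i$ and let $y_k=\Delta_{k+1}^i-\Delta_k^i$. Each conditional moment of $y_k$ is bounded, and
$$\mathbb E_ky_k=-s_k^i\kappa_k\operatorname{sgn}\Delta_k^i,\qquad \mathbb E_ky_k^2\le C\Gamma\kappa_k.$$
The second bound is immediate in case (b). In case (a) it follows from Assumption 4, because the quantile coupling attains the Wasserstein distance and $1/\mathcal I_i$ is Lipschitz.

Let $L=d^{\varepsilon'}$, $\theta=1/(L\Gamma)$ and $V_k=e^{\theta\Delta_k^i}\mathbf 1\{|y_j|\le L\text{ for all }j<k\}$. If $\Delta_k^i\le0$, then $V_{k+1}\le e$. Suppose instead that $\Delta_k^i>0$. For large $d$, truncating $y_k$ at $L$ changes its conditional mean by at most $1/d$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
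$$\mathbb E_kV_{k+1}\le V_k\big(1+d^{-1}-c\theta\kappa_k+C\theta\kappa_k/L\big)\le(1+d^{-1})V_k.$$
Therefore $\mathbb EV_k\le Cd$. No truncation occurs w.o.p., so Markov's inequality gives $\Delta_k^i\le L^2\Gamma$ w.o.p. The lower bound is symmetric. ∎

The noise error left by the coupling is
$$u(t)=\frac1d\sum_i\sqrt{K_i}\,\big(\beta_i(\tau_k^i)-W_i(t)\big),\qquad t\in[t_k,t_{k+1}).$$

### 5.2 Stability under a Convex Drift

Define the second difference
$$\mathsf D(x,u)=N(x+u)+N(x-u)-2N(x).$$
As a function of $u$, it is nonnegative, convex and $2\delta$-Lipschitz, and it vanishes at $u=0$. If $y=x+H+u$, $\xi\in\partial N(y)$ and $\bar\xi\in\partial N(x)$, then
$$-\langle\xi-\bar\xi,H\rangle\le\mathsf D(x,u).\tag{7}$$
Indeed, (7) is the sum of the three subgradient inequalities
$$-\langle\xi,H\rangle\le N(x+u)-N(y),\qquad \langle\bar\xi,H+u\rangle\le N(y)-N(x),\qquad -\langle\bar\xi,u\rangle\le N(x-u)-N(x).$$

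The process $\bar X$ need not be adapted to $(\mathcal F_k)$. We therefore introduce an adapted intermediate process, with $Y_0=X_0$ and
$$Y_{k+1}=Y_k-\gamma_k\int_{t_k}^{t_{k+1}}\big[\mathsf v(\bar{\boldsymbol\vartheta}(t),Y_k)+\mathsf b(\bar{\boldsymbol\vartheta}(t))\xi(Y_k)\big]dt+\frac{\varpi_k}{d}\sum_i\sqrt{K_i}\big(\beta_i(\tau_{k+1}^i)-\beta_i(\tau_k^i)\big).\tag{8}$$

**Proposition 5.3 (Stability).** *Let $u_*=\sup_t\|u(t)\|$ and $\mathcal J=\int_0^{t_{k_*}}\varpi(t)^2\,\mathsf D(\bar X_t,u(t))\,dt$. Then w.o.p.*
$$\max_k\|Y_k-\bar X_{t_k}\|\le C\big(d^{-1/2}+u_*+\sqrt{\mathcal J}\big).$$

*Proof.* We work on the event $\sup_t\|\bar X_t\|\le R$ of Lemma A.1. Put $H_k=Y_k-\bar X_{t_k}-\varpi_ku(t_k)$. Subtracting (4) from (8) gives
$$H_{k+1}=H_k-G_k-(\varpi_{k+1}-\varpi_k)u(t_{k+1}),$$
$$G_k=\gamma_k\int_{t_k}^{t_{k+1}}\big[\mathsf A(t)(Y_k-\bar X_t)+\mathsf b(\bar{\boldsymbol\vartheta}(t))(\xi(Y_k)-\bar\xi_t)\big]dt.$$
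Here $\mathsf A(t)$ is the linear part of $\mathsf v(\bar{\boldsymbol\vartheta}(t),\cdot)$, and $\|\mathsf A(t)\|\le C$. Within step $k$,
$$Y_k-\bar X_t=H_k+\varpi_ku(t)+O(1/d).$$
By (7) and the convexity of $\mathsf D(x,\cdot)$,
$$-\langle\xi(Y_k)-\bar\xi_t,H_k\rangle\le\varpi_k\mathsf D(\bar X_t,u(t))+C/d.$$
We also have $0\le\gamma_k\mathsf b\le C\varpi_k$ and $\|G_k\|\le C(1+\|H_k\|+u_*)/d$. Expanding the square yields
$$\|H_k-G_k\|^2\le(1+C/d)\|H_k\|^2+A_k,\qquad A_k=C\int_{t_k}^{t_{k+1}}\big(d^{-1}+u_*^2+\varpi_k^2\,\mathsf D(\bar X_t,u(t))\big)dt.$$
By induction,
$$\|H_k\|\le(1+C/d)^{k/2}\Big[\|H_0\|+\Big(\sum_{j<k}A_j\Big)^{1/2}+u_*\sum_{j<k}|\varpi_{j+1}-\varpi_j|\Big].$$
Since $\|H_0\|\le u_*$, Assumption 5 completes the proof. ∎

### 5.3 Average Curvature along the Mean-Field Path

The Lipschitz bound $\mathsf D\le2\delta\|u\|$ would lose half of the exponent in Proposition 5.3. We recover it from an occupation estimate. Write $\mathcal L\Psi=d^{-1}\operatorname{Tr}(\bar K\nabla^2\Psi)$.

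**Lemma 5.4.** *Uniformly over deterministic convex $\delta$-Lipschitz functions $\Psi\in C^2(\mathbb R^d)$,*
$$\int_0^T\varpi(t)^2\,\mathcal L\Psi(\bar X_t)\,dt\prec1.$$

*Proof.* Apply Itô's formula to $\Psi(\bar X_t)$. The increment $\Psi(\bar X_T)-\Psi(X_0)$ and the drift integral are bounded w.o.p. The martingale has quadratic variation at most $C/d$. So the second-order term is $\prec1$. The diffusion matrix of (4) dominates $c\varpi^2\bar K/d$, and $\nabla^2\Psi\succeq0$. Hence that term dominates a constant multiple of the stated integral. ∎

**Proposition 5.5.** *In both cases, $u_*^2+\mathcal J\prec\mathsf r^2$.*

*Proof in case (a).* Write $|\theta|_K=\|\bar K^{1/2}\theta\|$, and decompose
$$\beta_i(\tau_k^i)-W_i(t)=\big[\beta_i(\tau_k^i)-\beta_i(\bar\tau_k^i)\big]+\big[\beta_i(\bar\tau_k^i)-W_i(t_k)\big]+\big[W_i(t_k)-W_i(t)\big].$$
The projection of each bracket on a fixed unit vector is $\prec1$, uniformly in time. For the second bracket this is Lemma 5.1. For the first and third, use the Brownian modulus of continuity on $[0,d^2]$, together with Lemma 5.2 for the first. Thus, uniformly over deterministic $\theta$,
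$$\sup_t|\langle\theta,u(t)\rangle|\prec|\theta|_K/d.\tag{9}$$
Taking coordinate vectors gives $u_*\prec d^{-1/2}$.

Let $L=d^{\varepsilon'}$. By Lemma 5.4, it remains to find a deterministic convex $\delta$-Lipschitz $\Psi\in C^2$ such that, w.o.p.,
$$\mathsf D(x,u(t))\le\frac{CL^2}{d}\big(1+\mathcal L\Psi(x)\big)\qquad\text{for all }x\text{ and }t.\tag{10}$$

*Sets of the form (Z).* The total mass of $\mathfrak m$ is $\sqrt{\pi/2}\,\mathbb EN(Z)\le C\sqrt d$, where $Z\sim\mathcal N(0,I_d)$. Moreover,
$$\mathsf D(x,u)=2\int\big(|\langle\theta,u\rangle|-|\langle\theta,x\rangle|\big)_+\,\mathfrak m(d\theta).$$
Put $w_\theta=L|\theta|_K/d$, and call $\theta$ *bad* if $\sup_t|\langle\theta,u(t)\rangle|>w_\theta$. By (9), Fubini's theorem and Markov's inequality, the bad directions have mass at most $1/d$ w.o.p. They contribute at most $2u_*/d$. The other directions with $|\theta|_K<d^{-1/2}$ contribute at most $CL/d$.

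To handle the remaining directions, take
$$\Psi(x)=\int_{|\theta|_K\ge d^{-1/2}}\sqrt{\langle\theta,x\rangle^2+w_\theta^2}\;\mathfrak m(d\theta).$$
This function is smooth and convex, and $|\Psi(x)-\Psi(y)|\le N(x-y)\le\delta\|x-y\|$. For $|s|\le w$ we have
$$2(|s|-|y|)_+\le2w\,\mathbf 1_{\{|y|\le w\}}\le\frac{6w^4}{(y^2+w^2)^{3/2}}.$$
On the other hand,
$$\frac{L^2}{d}\mathcal L\Psi(x)=\int_{|\theta|_K\ge d^{-1/2}}\frac{w_\theta^4}{(\langle\theta,x\rangle^2+w_\theta^2)^{3/2}}\,\mathfrak m(d\theta).$$
This proves (10).

*Sets of the form (S).* The rows $\theta_j$ of $A$ belong to $\mathcal B$. Let $\mathsf s$ be the $\ell_q$ norm of $(|\theta_j|_K)_j$, and put $w=L\mathsf s/d$. By (9), $\sup_tN(u(t))\le w$ w.o.p. If $\mathsf s^2\le2\delta^2\|\bar K\|$, then $\mathsf D\le2w\le CL/d$, and (10) holds with $\Psi=0$. This is always the situation when $q=\infty$.

Otherwise we use the inequality
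$$\|y+y'\|_q^2+\|y-y'\|_q^2\le2\|y\|_q^2+2(q-1)\|y'\|_q^2,\qquad 2\le q<\infty,$$
from [1]. For $N(u)\le w$, it gives
$$\mathsf D(x,u)\le2\sqrt{N(x)^2+(q-1)w^2}-2N(x)\le\frac{2(q-1)w^2}{\sqrt{N(x)^2+w^2}}.\tag{11}$$
Define
$$P=\sum_j(|\theta_j|_K/\mathsf s)^{q-2}\,\theta_j\theta_j^\top,\qquad \Psi(x)=\sqrt{x^\top Px+w^2}.$$
Hölder's inequality gives $x^\top Px\le N(x)^2\le\delta^2\|x\|^2$, so the convex function $\Psi$ is $\delta$-Lipschitz. Since $\operatorname{Tr}(\bar KP)=\mathsf s^2$,
$$d\,\mathcal L\Psi(x)=\frac{\mathsf s^2}{\Psi}-\frac{x^\top P\bar KPx}{\Psi^3}\ge\frac{\mathsf s^2-\delta^2\|\bar K\|}{\Psi}\ge\frac{\mathsf s^2}{2\sqrt{N(x)^2+w^2}}.$$
Together with (11), this proves (10).

*Proof in case (b).* By Lemma 5.2, w.o.p. $0\le\tau_k^i-S_i(t)\le2\Lambda$ for all $i$, $k$ and $t\in[t_k,t_{k+1})$. On this event, $u(t)$ belongs to the family
$$u(t,y)=\frac1d\sum_i\sqrt{K_i}\,\big(\beta_i(S_i(t)+y_i)-\beta_i(S_i(t))\big),\qquad y_i\in[0,2\Lambda].$$
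For deterministic $(t,y)$, this vector is independent of $\bar X_t$, which is the purpose of the head start $\Lambda$. It is centered Gaussian with covariance at most $h\bar K/d$, where $h=2\mathsf r^2$.

Let $\mathcal P_sN(x)=\mathbb EN(x+\sqrt{s\bar K/d}\,Z)$. By Jensen's inequality, $\mathbb EN(x\pm u(t,y))\le\mathcal P_hN(x)$. By Gaussian concentration, the fluctuations of $\mathsf D(x,u(t,y))$ are $\prec\sqrt{h/d}\le h$, uniformly in $x$. Hence
$$\|u(t,y)\|^2\prec h,\qquad \mathsf D(\bar X_t,u(t,y))\le2(\mathcal P_hN-N)(\bar X_t)+O_\prec(h).\tag{12}$$
A union bound gives (12) on a grid of mesh $d^{-10}$ in $(t,y)$. The Lipschitz property of $N$ and the Brownian modulus of continuity then extend it to all $(t,y)$.

By mollification, choose a smooth convex $\delta$-Lipschitz $\tilde N$ with bounded Hessian and $|\tilde N-N|\le1/d$. Put $\Psi=h^{-1}\int_0^h\mathcal P_s\tilde N\,ds$. The heat equation gives $\mathcal P_h\tilde N-\tilde N=\frac h2\mathcal L\Psi$. Therefore
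$$\mathsf D(\bar X_t,u(t))\le h\,\mathcal L\Psi(\bar X_t)+O_\prec(h),$$
and Lemma 5.4 gives $\mathcal J\prec h$. ∎

### 5.4 Proof of the Main Theorems

*Proof of Theorem 3.1.* Propositions 5.3 and 5.5, together with Lemma A.1(3), give
$$\max_k\|Y_k-\bar X_{t_k}\|\prec\mathsf r,\qquad \max_{i,k}\|\vartheta_i(Y_k)-\bar\vartheta_i(t_k)\|\prec\mathsf r.\tag{13}$$

**SGD.** Fix a small $\varepsilon'>0$. Put $\mathsf e=d^{\varepsilon'}\mathsf r$, $D_k=X_k-Y_k$ and $V_k=\|D_k\|^2+\mathsf e^2$. Let $\sigma$ be the first $k$ such that
$$k=k_*,\quad\text{or}\quad E_k>\omega,\quad\text{or}\quad\|Y_k\|>R+1,\quad\text{or}\quad\max_i\|\vartheta_i(Y_k)-\bar\vartheta_i(t_k)\|>\mathsf e.$$
This is an $(\mathcal F_k)$-stopping time. For $k<\sigma$ we have $E_k\le C\sqrt{V_k}$, and the construction gives
$$X_{k+1}-X_k=-\frac{\gamma_k}{d}\big[\mathsf v(\boldsymbol\vartheta(X_k),X_k)+\mathsf b(\boldsymbol\vartheta(X_k))\xi(X_k)\big]+\frac{\varpi_k}{d}\sum_i\sqrt{K_i}\big(\beta_i(\tau_{k+1}^i)-\beta_i(\tau_k^i)\big)+M_k+M_k'.$$
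Here, with $i=I_k$, the term $M_k$ is the conditionally centered version of
$$-\frac{\gamma_k}{d}\big[g_k\mu_i+g_k\sqrt{K_i}(v-\tilde v)+|g_k|\xi(X_k)\big],$$
and $M_k'=-\frac{\gamma_k}{d}(1-\varrho_k)g_k\sqrt{K_i}\,\tilde v$.

Both terms have conditional mean zero. By (3), $v-\tilde v$ is a Gaussian vector in a space of dimension at most two, so each conditional $L^l$ norm of $M_k$ is $O(1/d)$. By (6), each conditional $L^l$ norm of $M_k'$ is $O(\sqrt{V_k/d})$.

Now subtract (8). The Brownian terms cancel, and $\|\boldsymbol\vartheta(X_k)-\bar{\boldsymbol\vartheta}(t)\|\le C\sqrt{V_k}$ throughout step $k$. The only non-Lipschitz part of the drift is a nonpositive multiple of $\xi(X_k)-\xi(Y_k)$. It has norm $O(1/d)$, and $\langle D_k,\xi(X_k)-\xi(Y_k)\rangle\ge0$. Since $V_k\ge1/d$, we obtain
$$\mathbb E_k\langle D_k,D_{k+1}-D_k\rangle\le CV_k/d,\qquad \mathbb E_k\|D_{k+1}-D_k\|^l\le C_l(V_k/d)^{l/2}.\tag{14}$$
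For each integer $l\ge1$, the binomial expansion and (14) give $\mathbb E_kV_{k+1}^l\le(1+C_l/d)V_k^l$. Thus $\mathbb EV_{k\wedge\sigma}^l\le C_l\mathsf e^{2l}$, and so $\max_{k\le\sigma}\|D_k\|\prec\mathsf e$.

By (13), w.o.p. the last two conditions in the definition of $\sigma$ never occur. Then $E_\sigma\le C\|D_\sigma\|+\mathsf e<\omega$ w.o.p., so $\sigma=k_*$. Since $\varepsilon'$ is arbitrary, $\max_k\|X_k-\bar X_{t_k}\|\prec\mathsf r$. Lemma A.1(2) extends the bound to all $t\le T\wedge\Theta$.

**AdvHSGD.** Drive (4) and (5) with the same $B_i$, and put $V_t=\|\mathscr X_t-\bar X_t\|^2+\mathsf e^2$. Stop when $\|\bar X_t\|>R$ or $\max_i\|\vartheta_i(\bar X_t)-\bar\vartheta_i(t)\|>\mathsf e$. By Lemma A.1, w.o.p. this does not happen before $T$.

Until then, monotonicity of $\partial N$ shows as above that the inner product of $\mathscr X_t-\bar X_t$ with its drift is at most $CV_t$. The squared Frobenius norm of its diffusion coefficient is at most
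$$C\|\boldsymbol\vartheta(\mathscr X_t)-\bar{\boldsymbol\vartheta}(t)\|^2+C/d\le CV_t.$$
By Itô's formula, the stopped process $e^{-C_lt}V_t^l$ is a nonnegative supermartingale for every $l$. The maximal inequality gives $\sup_{t\le T}\|\mathscr X_t-\bar X_t\|\prec\mathsf e$. ∎

*Proof of Theorem 3.2.* Under the coupling of Theorem 3.1, all three processes stay in a ball of radius $R+1$ w.o.p. On this ball $\varphi$ is $C$-Lipschitz. Now apply Lemma A.1(3). Each of the two terms in the conclusion involves only one process, so its bound does not depend on the coupling. Hence $\varepsilon$ may be taken arbitrarily small. ∎

## References

1. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
2. G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030.
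3. E. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.* 145, 1969.
4. C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
5. E. Cépa. Équations différentielles stochastiques multivoques. *Séminaire de Probabilités* XXIX, 1995.
6. E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.
7. E. Collins-Woodfin, I. Seroussi. Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074.
8. Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
9. B. García Malaxechebarría, C. Paquette, M. Fazel, D. Drusvyatskiy. High-dimensional limit of SGD for diagonal linear networks. arXiv:2605.17177.
10. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
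11. A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour* XIX, 1991.
12. H. Gu, X. Guo, X. Li. Adversarial training for gradient descent: Analysis through its continuous-time approximation. arXiv:2105.08037.
13. I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
14. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.
15. A. Javanmard, M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.
16. J. Keslin, W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: Bias and trajectory inference. arXiv:2610.14567.
17. J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.
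18. A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
19. F. Mies, A. Steland. Sequential Gaussian approximation for nonstationary time series in high dimensions. arXiv:2203.03237.
20. C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: Exact dynamics and generalization properties. arXiv:2205.07069.
21. F. Sabelli. Homogenization of $\ell_2$-adversarial training in high-dimensions: Exact dynamics under stochastic gradient descent. arXiv:2607.00207.
22. H. Taheri, R. Pedarsani, C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
23. M. Vilucchio, N. Tsilivis, B. Loureiro, J. Kempe. On the geometry of regularization in adversarial training: High-dimensional asymptotics and generalization bounds. arXiv:2410.16073.
24. C. Wang, J. Mattingly, Y. M. Lu. Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA. arXiv:1712.04332.

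## Appendix A. Preliminaries for the Proofs

**Lemma A.1.**

1. *Equations (4) and (5) have unique strong solutions on $[0,T]$.*
2. *We have $\|\bar\vartheta_i(t)-\bar\vartheta_i(s)\|\le C|t-s|^{1/2}$ and $\sup_{|t-s|\le1/d}\|\bar X_t-\bar X_s\|\prec d^{-1/2}$. There is a constant $R$ such that $\sup_{t\le T}\|\bar X_t\|\le R$ w.o.p.*
3. *For pseudo-Lipschitz $\varphi$, we have $\sup_{t\le T}|\varphi(\bar X_t)-\mathbb E\varphi(\bar X_t)|\prec d^{-1/2}$. Also $\sup_{t\le T}\|\vartheta_i(\bar X_t)-\bar\vartheta_i(t)\|\prec d^{-1/2}$.*

*Proof.* **Existence and uniqueness.** We use the standard Yosida approximation [10, 5]. Replace $\partial N$ by $\nabla N_\iota$, where
$$N_\iota(x)=\min_y\Big\{N(y)+\frac{\|x-y\|^2}{2\iota}\Big\}.$$
This gradient is Lipschitz, is bounded by $\delta$, and satisfies $\nabla N_\iota(x)\in\partial N(x-\iota\nabla N_\iota(x))$. Consequently,
$$\langle\nabla N_\iota(x)-\nabla N_{\iota'}(y),x-y\rangle\ge-2\delta^2(\iota+\iota').$$
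The regularized coefficients have linear growth. They are Lipschitz on bounded subsets of $L^2$ for (4), and of $\mathbb R^d$ for (5). Picard iteration, as in [11] for the mean-field equation, gives solutions whose moments are bounded uniformly in $\iota$ and $d$.

Itô's formula, the last display and Grönwall's inequality show that these solutions are Cauchy in $L^2$ as $\iota\to0$. For (5), one first stops at the exit from a large ball and then uses the moment bounds. The bounded processes $\nabla N_\iota$ have a weak limit point in $L^2(dt\otimes d\mathbb P)$. It lies in $\partial N$ of the limiting solution, because the subgradient inequality passes to strong–weak limits. The same estimate with $\iota=\iota'=0$ proves uniqueness.

**Regularity in time.** The moment bounds give $\|\bar X_t-\bar X_s\|_{L^2}\le C|t-s|^{1/2}$, and hence the bound on $\bar\vartheta_i$. The Burkholder–Davis–Gundy inequality on each interval $[t_k,t_{k+1}]$ and a union bound give the pathwise estimate.

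**Concentration.** Hold the deterministic path $\bar{\boldsymbol\vartheta}$ fixed in the regularized version of (4). Shift $(B_i)_i$ by a Cameron–Martin path $h$. By monotonicity and Grönwall's inequality, the solution at time $t$ moves by at most $Cd^{-1/2}\|\dot h\|_{L^2}$, uniformly in $\iota$. Gaussian concentration [4] and passage to the limit give, for every $1$-Lipschitz $\psi$,
$$\mathbb P\big(|\psi(\bar X_t)-\mathbb E\psi(\bar X_t)|>s\big)\le2e^{-cds^2}.$$
Taking $\psi=\|\cdot\|$ yields the constant $R$. For pseudo-Lipschitz $\varphi$, apply the bound to $\varphi$ composed with the projection onto the ball of radius $R$. This changes the expectation by an exponentially small amount. A union bound over the times $t_k$, together with the regularity in time, makes the estimates uniform in $t$.

Three coordinates of $\bar\vartheta_i(t)$ are the means of the corresponding coordinates of $\vartheta_i(\bar X_t)=(m,\alpha,\rho,n)$. The remaining one satisfies $\bar\rho^2=(\mathbb E\rho)^2+\operatorname{Var}\rho+\operatorname{Var}\alpha$. It is therefore within $Cd^{-1/2}$ of $\mathbb E\rho$, which proves the last claim. ∎

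## Appendix B. Analysis of Examples

*Proof of Proposition 2.1.* Let $\phi_0$ and $\Phi_0$ be the standard Gaussian density and distribution function. Write $r=m+\alpha z_1+\rho z_2$.

**Logistic regression.** With $\operatorname{sig}(t)=(1+e^{-t})^{-1}$, we have $g_i=-y_i\operatorname{sig}(n-y_ir)$. Gaussian integration by parts gives $c_i^3=\mathbb E\operatorname{sig}'(n-y_ir)$. The function $\operatorname{sig}$ is positive and has bounded derivatives, so Assumption 4 holds on bounded sets.

**Least squares.** The residual $y=r-r^\star-\epsilon$ is Gaussian, with mean $m'=m-m_i^\star$ and variance $\varsigma^2=(\alpha-\alpha_i^\star)^2+\rho^2+\eta^2$. We have $g_i=y+n\operatorname{sgn}y$. Gaussian integration by parts gives
$$c_i^1=m'+n\big(2\Phi_0(m'/\varsigma)-1\big),\qquad c_i^3=1+\frac{2n}{\varsigma}\phi_0(m'/\varsigma),\qquad c_i^2=-\alpha_i^\star c_i^3.\tag{15}$$
These are Lipschitz on bounded sets where $\varsigma^2\ge c$. The variable $|g_i|=|y|+n$ is Lipschitz in $\vartheta$ in every $L^l$ norm, and $\mathcal I_i\ge\varsigma^2$. This gives the remaining conditions.

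**General losses.** Fix $(z_1,z_3)$, and write $f$ and $F$ for the resulting functions of $r$. Let
$$A_n=\{y:\ f'(y)>0\text{ and }f\le f(y)\text{ on }[y-2n,y]\}.$$
For almost every $r$, we have $F'(r,n)>0$ if and only if $r+n\in A_n$, and in that case $F'(r,n)=f'(r+n)$. This is clear for $n=0$. For $n>0$, take a point where $F(\cdot,n)$ and $f(\cdot\pm n)$ are differentiable. An interior maximizer makes $r$ a local minimum of $F(\cdot,n)$, so $F'=0$. An endpoint maximizer gives $F'=f'(r\pm n)$, and at the left endpoint this value is nonpositive.

The sets $A_n$ decrease in $n$. Let $n<n'$, and let $y_1<y_2$ lie in $A_n\setminus A_{n'}$. Suppose that $y_2-y_1\le2n$ or that $f$ is convex. In either case $f\le f(y_2)$ on $[y_1-2n,y_2]$. Since $y_2\notin A_{n'}$, this forces $y_2-y_1<2(n'-n)$. So in cases 3 and 4,
$$\operatorname{Leb}\big((A_n\setminus A_{n'})\cap J\big)\le2(n'-n)\qquad\text{for every interval }J\text{ of length }2c.\tag{16}$$

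Let $\psi$ be measurable with $|\psi(t)|\le|t|+t^4$, and let $w\in\{1,z_1,z_2\}$. Then
$$\mathbb E\big[w\,\psi(g_i)\mathbf 1_{\{g_i>0\}}\,\big|\,z_1,z_3\big]=\int_{A_n}\psi(f'(y))\,\frac{w\,\phi_0(z_2)}{\rho}\,dy,\qquad z_2=\frac{y-n-m-\alpha z_1}{\rho}.$$
For $\rho\ge c$ and $\|\vartheta\|\le M$, the kernel $w\phi_0(z_2)/\rho$ and its gradient in $\vartheta$ are bounded by $C(1+|z_1|)^Ce^{-(y-\alpha z_1)^2/C}$. The dependence through $A_n$ is controlled by (16). Hence the integral is Lipschitz in $\vartheta$, uniformly in $\psi$, with a constant that is polynomial in $|z_1|$ and $|z_3|$. Reflecting $r$ gives the same conclusion for $\{g_i<0\}$.

Now integrate over $(z_1,z_3)$. The choices $\psi(t)=t$, $|t|$ and $t^2$ prove part 1 of Assumption 4. Taking the supremum over $|\psi(t)|\le t^4$ gives
$$\int t^4\,\big|\operatorname{Law}g_i(\vartheta,z)-\operatorname{Law}g_i(\vartheta',z)\big|(dt)\le C\|\vartheta-\vartheta'\|.$$
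Under a maximal coupling $(g,g')$ of these two laws, $\mathbb E(g^2-g'^2)^2$ is at most the left-hand side. This proves part 2. ∎

*Proof of Corollary 3.3.* By Proposition 2.1, we may take $\mathcal U_i=\{\|\vartheta\|\le M\}$ for any fixed $M$. Let $t<\Theta$, write $\bar\vartheta_i(t)=(m_i,\alpha_i,\rho_i,n)$, and evaluate $g_i$ and $\mathcal I_i$ at this point. Itô's formula and the identity $\langle\bar\xi_t,\bar X_t\rangle=N(\bar X_t)$ give
$$\frac{d}{dt}\mathbb E\|\bar X_t\|^2=-2\gamma\Big(\lambda\,\mathbb E\|\bar X_t\|^2+\sum_ip_i\,\mathbb E\big[g_i\,(m_i+\alpha_iz_1+\rho_iz_2)+|g_i|\,n\big]\Big)+\frac{\gamma^2}{d}\sum_ip_i\mathcal I_i\operatorname{Tr}K_i.$$
For both losses, $\mathbb Eg_i^2\le C(1+\|\vartheta\|^2)$ with $C$ independent of $M$. The right-hand side is therefore at most $C(1+\mathbb E\|\bar X_t\|^2)$. By Grönwall's inequality, $\|\bar\vartheta_i(t)\|\le C_T$ on $[0,T\wedge\Theta]$, with $C_T$ independent of $M$. Choosing $M>C_T+1$ forces $\Theta>T$. ∎
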